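# On the Ascent Property of the Mini-Batch EM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm never lowers the likelihood, but its mini-batch version can. We determine how large this defect can be when the E-steps are exact and $p$ of the $N$ observations are drawn uniformly at each iteration, independently of the past.

The expected log-likelihood always stays above its own exponential moving average with weight $p/N$. We prove a converse. Up to an additive constant, every finite curve that satisfies this condition strictly is followed exactly, for all sequences of batches, in some high-dimensional categorical model. As a consequence, the worst ratio of expected total loss to expected net gain of log-likelihood is exactly $N/p-1$. The order $N/p$ is already reached by a two-component Gaussian mixture with bounded means and two outliers.

When the parameter is unconstrained and the complete log-likelihood is a concave quadratic with a fixed Hessian, the ratio is at most $9(N/p)^{1/3}$. It is at most $2$ if the observed log-likelihood is also concave. A high-dimensional example with $p=1$ shows that the exponent $1/3$ cannot be lowered.

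## 1 Introduction

Maximum likelihood estimation from $N$ independent, incompletely observed data points amounts to minimising

$$\ell(\theta)\triangleq-\sum_{i=1}^N\log\int_{\mathsf Z_i}f_i(z_i,\theta)\,\mu_i(\mathrm dz_i),\qquad\theta\in\Theta, \tag{1}$$

where $f_i$ is the complete likelihood of observation $i$. The EM algorithm (Dempster et al., 1977) never increases $\ell$. This ascent property of the likelihood underlies its convergence theory and its usual stopping rules.

The incremental algorithm of (Neal and Hinton, 1998) repeats the E-step for only part of the data at each iteration. It decreases a free energy, which is an upper bound on $\ell$. An example in which the likelihood itself is not monotone was given in (Byrne and Gunawardana, 2000), and convergence under a fixed order was studied in (Gunawardana and Byrne, 2005).

Building on (Mairal, 2015), the paper (Karimi et al., 2018) considers the mini-batch EM (MBEM) algorithm with uniformly sampled batches. It records that monotonicity is lost, and proves in its place that $\ell(\theta^k)$ converges almost surely. It closes by asking for non-asymptotic results that show the role of the batch size. Later work bounds the time needed to reach approximate stationarity, for uniform sampling (Karimi et al., 2019) and for recurrent sampling (Powell and Lyu, 2024). These analyses also rest on the decrease of the free energy. To our knowledge, the possible extent of the non-monotonicity of the likelihood has not been determined.

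We ask how far the convergence of $\ell(\theta^k)$ can be strengthened towards monotonicity. We first describe the closure of the set of all expected likelihood curves of MBEM over a finite horizon. We then compare the expected sum of all decreases of the log-likelihood with its expected net increase. The results for this ratio are as follows.

| Class of models | Upper bound | Lower bound on the worst case |
|---|---|---|
| All models | $N/p-1$ | $N/p-1$ |
| Two Gaussian components, compact $\Theta$, arbitrary data | $N/p-1$ | $N/(1200p)$, if $N\ge20p$ |
| Quadratic complete log-likelihood (A 2 below) | $9(N/p)^{1/3}$ | $cN^{1/3}(\log N)^{-2/3}$, if $p=1$ and $N$ is large |
| A 2 with $\ell$ convex | $2$ | not studied |

The upper bound $N/p-1$ follows quickly from the argument of (Karimi et al., 2018). The main contributions are the converse theorem, the mixture example and the two cube-root bounds. The form of the converse was suggested by the theorem of (Greenbaum et al., 1996) on the convergence curves of GMRES. The cube-root upper bound uses a concave potential to control the variation of a process. This is a classical device for martingales; see (Neyman, 2013).

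Section 2 treats general models and Section 3 treats quadratic complete log-likelihoods. Section 4 discusses mixed effects models and Gaussian mixtures. The proofs are collected in Section 5.

## 2 Likelihood curves of the mini-batch EM algorithm

### 2.1 Model assumptions and notations

Let $\mathbb P_{i,\theta}$ be the posterior law of $z_i$, whose density is proportional to $f_i(\cdot,\theta)$. Fix a batch size $p\in\{1,\dots,N\}$ and put $\alpha\triangleq p/N$. We write $x_\pm=\max(\pm x,0)$.

---

**Algorithm 1** mini-batch EM

**Initialisation:** choose $\theta^0\in\Theta$ and set $\tau_{i,0}=0$ for all $i$.

**Iteration $k\ge1$:**

1. Draw a $p$-element set $I_k\subset\{1,\dots,N\}$ uniformly and independently of the past.
2. Set $\tau_{i,k}=k-1$ for $i\in I_k$, and $\tau_{i,k}=\tau_{i,k-1}$ otherwise.
3. Let $\theta^k$ minimise over $\Theta$ the function
$$\bar A^k(\vartheta)\triangleq\ell(\vartheta)+\sum_{i=1}^N\mathrm{KL}\big(\mathbb P_{i,\theta^{\tau_{i,k}}}\,\big\|\,\mathbb P_{i,\vartheta}\big).$$

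---

Up to a constant, $\bar A^k$ is the sum of the stored expectations of $-\log f_i(z_i,\vartheta)$, so step 3 is the usual M-step. The first iterate $\theta^1$ is the ordinary EM update of $\theta^0$.

**A 1.** *The function $\ell$ and all the divergences $\mathrm{KL}(\mathbb P_{i,\theta}\|\mathbb P_{i,\vartheta})$ are finite. Every M-step has a solution, and ties are broken by a fixed rule.*

We call a model *regular* if it also satisfies assumptions M1–M3 of (Karimi et al., 2018). These require a closed convex $\Theta$, smoothness with bounded Hessians, and a lower bound on each term of (1). All our counterexamples are regular and have finite latent spaces.

Define the total loss, the expected net gain and the initial gap by

$$D_K\triangleq\sum_{k=1}^K\big(\ell(\theta^k)-\ell(\theta^{k-1})\big)_+,\qquad G_K\triangleq\ell(\theta^0)-\mathbb E\,\ell(\theta^K),\qquad\Delta\triangleq\ell(\theta^0)-\inf_\Theta\ell .$$

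Then $G_K\le\Delta$, the EM algorithm has $D_K=0$, and

$$\mathbb E\sum_{k=1}^K|\ell(\theta^k)-\ell(\theta^{k-1})|=G_K+2\,\mathbb ED_K. \tag{2}$$

### 2.2 The attainable curves

The moving average of a real sequence $(\lambda_k)$ is defined by

$$m_0=\lambda_0,\qquad m_k=(1-\alpha)m_{k-1}+\alpha\lambda_{k-1}. \tag{3}$$

**Proposition 1.** *Assume A 1. Then:*

*(i) the sequence $\lambda_k=\mathbb E\,\ell(\theta^k)$ satisfies $\lambda_k\le m_k$ for all $k$;*

*(ii) $\mathbb ED_K\le(N/p-1)\,G_K$ for all $K$.*

*Proof.* See Section 5.1. □

For $p=N$, statement (i) is the ascent property of EM. Our first theorem shows that, apart from boundary cases, it is the only constraint.

**Theorem 1.** *Let $1\le p\le N$ and $K\ge1$. Let $\lambda_0,\dots,\lambda_K$ satisfy $\lambda_k<m_k$ for $1\le k\le K$. There exist a regular model of $N$ i.i.d. incompletely observed categorical variables, a point $\theta^0$ and a constant $C$ such that, for every sequence of batches:*

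*(i) each M-step has a unique solution;*

*(ii) $\ell(\theta^k)=C+\lambda_k$ for $k\le K$, and $\theta^k=\theta^K$ for $k\ge K$.*

*Moreover $\min_\Theta\ell=C+\min_k\lambda_k$. The set $\Theta$ is a simplex whose dimension depends on $N$, $p$ and $K$.*

*Proof.* See Section 5.2. □

**Corollary 1.** *Let $p<N$ and $\varepsilon>0$. Each of the following holds, for every sequence of batches, in some regular model with $\Delta>0$.*

*(i) The iterate $\theta^1$ is a global maximiser of the likelihood, yet $\ell(\theta^k)-\min\ell\ge(1-p/N-\varepsilon)\Delta$ for all $k\ge2$.*

*(ii) $D_K\ge(N/p-1-\varepsilon)\Delta$ for some $K$.*

*Proof.* We may assume $\varepsilon<1-\alpha$. For (i), apply Theorem 1 to $(1,0,1-\alpha-\varepsilon)$.

For (ii), take $0<q<1-\alpha$, $\lambda_{2j}=q^j$ and $\lambda_{2j+1}=0$. By induction, $m_{2j+1}\ge q^j$ and $m_{2j+2}=(1-\alpha)m_{2j+1}>q^{j+1}$. Theorem 1 gives $\Delta=1$ and $D_{2j}=q+\dots+q^j$. Take $j$ large and $q$ close to $1-\alpha$. □

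In case (i), EM started from the same point keeps the maximal likelihood for ever, while MBEM retains only about a fraction $p/N$ of its first gain. Case (ii) shows that the constant in Proposition 1(ii) is optimal, even if $G_K$ is replaced by $\Delta$.

## 3 MBEM for a quadratic complete log-likelihood

The next assumption holds when the complete data are Gaussian with known covariance and a mean linear in $\theta$, and the observation mechanism does not involve $\theta$. It allows $\ell$ to be far from convex.

**A 2.** *$\Theta=\mathbb R^d$, the integrals in (1) are finite, and*
$$\log f_i(z_i,\theta)=H_i(z_i)+\langle\tilde S_i(z_i),\theta\rangle-\tfrac12\theta^\top C_i\theta,$$
*where the $C_i$ are fixed symmetric matrices with a positive definite sum.*

**Theorem 2.** *Assume A 2. For all $N$, $p$, $d$, $\theta^0$ and $K$:*

*(i) $\mathbb ED_K\le9\,(N/p)^{1/3}\,G_K$;*

*(ii) if $\ell$ is convex, then $\mathbb ED_K\le2\,G_K$.*

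*Proof.* See Section 5.3. □

Statement (i) needs no bound on the sufficient statistics or on the missing information. Its exponent is optimal.

**Theorem 3.** *There is a constant $c>0$ with the following property. For $p=1$ and every large $N$, there exist a regular model satisfying A 2, with $d$ depending on $N$, and a point $\theta^0$ such that for all large $K$*
$$\mathbb ED_K\ge c\,\frac{N^{1/3}}{(\log N)^{2/3}}\,G_K>0 .$$

*Proof.* See Section 5.4. □

## 4 Examples

### 4.1 Mixed effects models

Consider $y_i=A_i\theta+B_iz_i+\epsilon_i$, with Gaussian $z_i$ and $\epsilon_i$ of known nonsingular covariances and a design of full rank. This model satisfies A 2, and $\ell$ is a convex quadratic. Hence $\mathbb ED_K\le2G_K$ for every batch size.

Next let $z_i\sim\mathcal N(\theta,\Omega)$ with $\Omega$ known, and let $y_i$ given $z_i$ have a known, positive and bounded likelihood. Then A 2 holds and the cube-root bound applies. If this likelihood is log-concave in $z_i$, as in logistic regression, then $\ell$ is convex, because marginals of log-concave functions are log-concave (Prékopa, 1973). The bound is then again $2G_K$. With the covariances held fixed, this covers both models used in the experiments of (Karimi et al., 2018).

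### 4.2 A Gaussian mixture

Mixtures with unknown weights do not satisfy A 2, and they can be as bad as the general case, up to a constant. Let $\varphi$ be the standard normal density and consider

$$(1-\pi)\varphi(y-\mu_1)+\pi\varphi(y-\mu_2),\qquad(\pi,\mu_1,\mu_2)\in\Theta=[\pi_{\min},1-\pi_{\min}]\times[-3b,3b]^2. \tag{4}$$

This model is regular for all $b>0$ and $0<\pi_{\min}<1/2$.

**Theorem 4.** *Let $N\ge20p$ and $K=\lfloor N/p\rfloor$. There exist $b$, $\pi_{\min}$, an initial point and $N$ real observations, two of them far outside $[-3b,3b]$, for which MBEM in model (4) satisfies*
$$\mathbb ED_K\ge\frac{N}{1200\,p}\,\Delta>0 .$$

*Proof.* See Section 5.5. □

The horizon $K$ is a single pass over the data. The constraints are inactive during the iterations counted in the proof, and serve to bound $\Delta$.

## 5 Proofs

Throughout, put

$$h_i^k\triangleq\mathrm{KL}\big(\mathbb P_{i,\theta^{\tau_{i,k}}}\|\mathbb P_{i,\theta^k}\big),\qquad h^k\triangleq\sum_ih_i^k,\qquad F_k\triangleq\bar A^k(\theta^k)=\ell(\theta^k)+h^k .$$

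A set used as a subscript denotes a sum, as in $h_S^k=\sum_{i\in S}h_i^k$. Over a finite horizon all random variables take finitely many values.

### 5.1 Proof of Proposition 1

We start from the inequality used in (Mairal, 2015) and (Karimi et al., 2018):

$$\ell(\theta^{k+1})\le F_{k+1}\le\bar A^{k+1}(\theta^k)=F_k-h^k_{I_{k+1}}. \tag{5}$$

Taking expectations gives
$$\mathbb EF_{k+1}\le\mathbb EF_k-\alpha\,\mathbb Eh^k=(1-\alpha)\mathbb EF_k+\alpha\lambda_k .$$
Since $F_0=\lambda_0$, induction gives $\lambda_k\le\mathbb EF_k\le m_k$, which is (i).

Summing the same inequality gives $\alpha\sum_{k<K}\mathbb Eh^k\le F_0-\mathbb EF_K\le G_K$. By (5), $\ell(\theta^{k+1})-\ell(\theta^k)\le h^k-h^k_{I_{k+1}}$. The right side is nonnegative and has mean $(1-\alpha)\mathbb Eh^k$, so (ii) follows. □

### 5.2 Proof of Theorem 1

The parameter will encode the history of the batches. We first prescribe the divergences between the posteriors, and then build a model that nearly realises them.

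**Histories.** Let $\mathcal W$ be the following tree of depth $K$. The root $o$ has a single child $o'$. Each node $v$ of depth $1\le|v|<K$ has one child $(v,I)$ for each batch $I$. Define the *anchors* by $a_i(o)=a_i(o')=o$ and

$$a_i(v,I)=\begin{cases}v&i\in I,\\a_i(v)&i\notin I.\end{cases}$$

For $w\ne o$, all anchors of $w$ are strict ancestors of $w$. The anchors of $(v,I)$ determine this node: $v$ is the deepest of them, and $I$ is the set of indices at which $v$ occurs.

**Prescribed divergences.** Choose $\varepsilon>0$ such that $\eta_k\triangleq m_k-\lambda_k-k\varepsilon>0$ for $1\le k\le K$, and put $\eta_0=0$. By (3), for $k\ge1$,

$$\lambda_k+\eta_k=m_k-k\varepsilon<m_k-(1-\alpha)(k-1)\varepsilon=\lambda_{k-1}+(1-\alpha)\eta_{k-1}. \tag{6}$$

Fix $M>\max_k(\lambda_k+\eta_k)-\min_k\lambda_k$. For $a,b\in\mathcal W$ set

$$T_i(a,b)=\begin{cases}0&a=b,\\\eta_{|b|}/N&a=a_i(b)\ne b,\\M&\text{otherwise.}\end{cases}$$

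For $\mathbf a=(a_1,\dots,a_N)\in\mathcal W^N$, let $V_{\mathbf a}(b)=\lambda_{|b|}+\sum_iT_i(a_i,b)$. Call $b$ *compatible* with $\mathbf a$ if $a_i\in\{a_i(b),b\}$ for all $i$. An incompatible node has $V_{\mathbf a}(b)>\max_k(\lambda_k+\eta_k)$. We claim that $w$ is the unique minimiser of $V_{\mathbf a}$ in each of three cases.

1. *$w=o'$ and $\mathbf a=(o,\dots,o)$.* The compatible nodes are $o$ and $o'$. Their values are $\lambda_0$ and $\lambda_1+\eta_1<\lambda_0$.

2. *$w=(v,I)$ has depth $k$ and $a_i=a_i(w)$ for all $i$.* A compatible node $b\ne v$ has $a_i(b)=v$ for $i\in I$, so it is a strict descendant of $v$. It therefore differs from every $a_j$, so it has the same anchors as $w$ and equals $w$. The values at $w$ and at $v$ are the left and right sides of (6).

3. *$|w|=K$, all $a_i$ lie in $\{a_i(w),w\}$, and some $a_i$ equals $w$.* No node has $w$ as an anchor, so only $w$ is compatible. Its value is at most $\lambda_K+\eta_K$.

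**The model.** Let $\mathsf Z_i=\mathcal W\cup\{*\}$. For small $t>0$, define a probability $P_{i,b}$ on $\mathsf Z_i$ by
$$P_{i,b}(z)=t\,e^{-T_i(z,b)/t},\qquad z\in\mathcal W,$$
with the remaining mass on $*$. As $t\to0$,

$$\mathrm{KL}(P_{i,a}\|P_{i,b})=\sum_{z\in\mathcal W}e^{-T_i(z,a)/t}\big(T_i(z,b)-T_i(z,a)\big)+o(1)\longrightarrow T_i(a,b),$$

because $T_i(z,a)>0$ for $z\ne a$. Fix $t$ so small that the finitely many strict comparisons above remain valid when $T_i$ is replaced by these divergences.

Let $\Theta$ be the simplex of probability vectors $(\theta_b)_{b\in\mathcal W}$, and set

$$f_i(z,\theta)=\prod_{b\in\mathcal W}\Big(e^{-(C+\lambda_{|b|})/N}P_{i,b}(z)\Big)^{\theta_b}.$$

For large $C$, the arithmetic–geometric mean inequality gives $\sum_{i,z}f_i(z,\theta)<1$ on $\Theta$. So $f_i(z,\theta)$ is the probability of the cell $(i,z)$ in a categorical law with one further cell. The data are $N$ draws from this law in which only the first label is observed, each label $i$ occurring once. The model is regular, since it is smooth and positive, with finite latent spaces and compact $\Theta$.

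At the vertex $b$, the posterior is $P_{i,b}$ and $\ell=C+\lambda_{|b|}$. Since $\log f_i$ is linear in $\theta$, each $\bar A^k$ is affine, and a unique minimising vertex is its unique minimiser on $\Theta$. By cases 1 and 2 and induction, $\theta^k$ is the vertex that records $I_2,\dots,I_k$, for $k\le K$. By case 3 the iterates then stay fixed.

Finally, $\ell$ is a sum of negated log-sum-exp functions. It is therefore concave, and its minimum is attained at a vertex. □

### 5.3 Proof of Theorem 2

We may assume $p<N$. After a linear change of parameter, $\sum_iC_i$ is the identity. The functions
$$\Lambda_i(\theta)=\log\int e^{H_i+\langle\tilde S_i,\theta\rangle}\,\mathrm d\mu_i$$
are smooth and convex, and

$$\ell(\theta)=\tfrac12\|\theta\|^2-\sum_i\Lambda_i(\theta),\qquad\mathrm{KL}(\mathbb P_{i,\theta}\|\mathbb P_{i,\vartheta})=\Lambda_i(\vartheta)-\Lambda_i(\theta)-\langle\nabla\Lambda_i(\theta),\vartheta-\theta\rangle .$$

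Thus $\bar A^k$ is quadratic with identity Hessian, and $\theta^k=\sum_i\nabla\Lambda_i(\theta^{\tau_{i,k}})$ for $k\ge1$.

The first iteration causes no loss. Consider the step from $k\ge1$ to $k+1$. We drop the index $k$, write $I=I_{k+1}$, and mark quantities at time $k+1$ with a prime. Put

$$u_i=\nabla\Lambda_i(\theta^k)-\nabla\Lambda_i(\theta^{\tau_{i,k}}),\qquad U=\sum_iu_i .$$

Then $\theta'=\theta+u_I$ and $F'=F-h_I-\frac12\|u_I\|^2$. The $i$-th stored divergence is a convex function of $\vartheta$, with gradient $u_i$ at $\theta$. Hence

$$r_i\triangleq h_i'-\mathbb 1_{i\notin I}\big(h_i+\langle u_i,u_I\rangle\big)\ge0. \tag{7}$$

With $r=\sum_ir_i$, summing (7) gives

$$h'-h=r-h_I+\langle U,u_I\rangle-\|u_I\|^2, \tag{8}$$

$$\ell(\theta')-\ell(\theta)=\tfrac12\|u_I\|^2-\langle U,u_I\rangle-r. \tag{9}$$

Write $G=G_K$, and let $\mathcal E[\cdot]$ denote $\sum_{k=1}^{K-1}\mathbb E[\cdot]$. Summing the decrements of $F$ and using $F_1\le F_0$ gives

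$$\mathbb Eh^K+\mathcal E\big[\alpha h+\tfrac12\|u_I\|^2\big]\le G. \tag{10}$$

Summing (8) then gives

$$h^1+\mathcal E\big[r+\alpha\|U\|^2\big]=\mathbb Eh^K+\mathcal E\big[\alpha h+\|u_I\|^2\big]\le2G. \tag{11}$$

If $G=0$, all the steps $u_I$ vanish and $D_K=0$. We therefore assume $G>0$.

#### 5.3.1 Proof of (i)

Let $S$ be a further uniform $p$-element set, independent of all the batches. Let $\mathbb E_S$ and $\mathbb E_I$ denote averages over one set with everything else fixed. Put

$$W=\mathcal E\,|\langle U,u_I\rangle|,\qquad\Gamma=\mathcal E\,|\langle u_S,u_I\rangle| .$$

We bound each of these quantities in terms of the other.

**Step 1: a bound on $W$.** Let $\sigma_I$ be the sign of $\langle U,u_I\rangle$. Then
$$\mathbb E_I|\langle U,u_I\rangle|\le\|U\|\,\|\mathbb E_I\sigma_Iu_I\|,\qquad\|\mathbb E_I\sigma_Iu_I\|^2\le\mathbb E_S\mathbb E_I|\langle u_S,u_I\rangle| .$$
The Cauchy–Schwarz inequality and (11) give

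$$W^2\le\Gamma\,\mathcal E\|U\|^2\le2G\Gamma/\alpha. \tag{12}$$

**Step 2: a concave potential.** By (7), the increment $Y=h_S'-h_S$ is

$$Y=r_S-h_{S\cap I}+\langle u_{S\setminus I},u_I\rangle. \tag{13}$$

For $i\ne j$, the probability $\beta=\mathbb P(i\notin I,\ j\in I)$ is at most $\alpha$. Since $\mathbb E_I\langle u_{S\setminus I},u_I\rangle=\beta\sum_{i\in S}\langle u_i,U-u_i\rangle$, we have

$$\mathbb E_IY\le\mathbb E_Ir_S+\alpha|\langle U,u_S\rangle|. \tag{14}$$

Put $c=\mathbb E_Sh_S=\alpha h$, and define

$$\Phi=c\,\mathbb E_S\log(1+h_S/c),\qquad Z=\frac{c\,Y_-^2}{(h_S+c)^2}.$$

When $c=0$, expressions with the factor $c$ are read as $0$, and in that case $Y_-=0$. We have $0\le\Phi\le c$. We claim that

$$\Phi'\le c\,\mathbb E_S\log(1+h_S'/c)+(c'-c)_+. \tag{15}$$

If $c'\le c$, this holds because $c\mapsto c\log(1+x/c)$ is nondecreasing. If $c'>c$, split the prefactor of $\Phi'$ as $c+(c'-c)$. Then use $\log(1+h'_S/c')\le\log(1+h'_S/c)$ in the first term and $\mathbb E_S\log(1+h_S'/c')\le1$ in the second.

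By (8), $(c'-c)_+\le\alpha(r+|\langle U,u_I\rangle|)$. Apply the inequality $\log(1+t)\le t-t_-^2/2$ with $t=Y/(h_S+c)>-1$. Then (15) yields

$$\Phi'\le\Phi+\mathbb E_S\Big[\frac{c}{h_S+c}\,Y-\frac Z2\Big]+\alpha\big(r+|\langle U,u_I\rangle|\big).$$

The coefficient of $Y$ lies in $[0,1]$ and does not depend on $I$. We take expectations, use (14), and sum over $k$. The initial potential is at most $\alpha h^1$, so by (11),

$$\tfrac12\mathcal EZ\le\alpha h^1+2\alpha\,\mathcal Er+2\alpha W\le2\alpha(W+2G). \tag{16}$$

**Step 3: a bound on $\Gamma$.** Let $\chi=\mathbb 1\{h_S\le h_I\}$. Given the past, $S$ and $I$ are independent with the same law, and $\langle u_S,u_I\rangle$ has mean $\alpha^2\|U\|^2$. By symmetry,

$$\Gamma=\alpha^2\mathcal E\|U\|^2+2\,\mathcal E\langle u_S,u_I\rangle_-\le\alpha^2\mathcal E\|U\|^2+4\,\mathcal E\big[\chi\langle u_S,u_I\rangle_-\big].$$

By (13),
$$\langle u_S,u_I\rangle_-\le Y_-+r_S+\|u_{S\cap I}\|\,\|u_I\| .$$

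For the first term, when $c>0$,
$$\mathbb E_S\mathbb E_I\big[\chi(h_S+c)^2/c\big]\le\mathbb E_S\mathbb E_I\big[(h_S+c)(h_I+c)/c\big]=4c .$$
Also $\mathcal Ec\le G$ by (10). The Cauchy–Schwarz inequality and (16) therefore give
$$\mathcal E[\chi Y_-]\le4\sqrt{\alpha G(W+2G)} .$$

For the second term, $\mathcal Er_S=\alpha\,\mathcal Er$, and (11) gives $\alpha^2\mathcal E\|U\|^2+4\alpha\,\mathcal Er\le8\alpha G$.

For the third term, let $\alpha_2=\mathbb P(i,j\in I)\le\alpha$ for $i\ne j$. Then
$$\mathbb E_I\|u_I\|^2=(\alpha-\alpha_2)\sum_i\|u_i\|^2+\alpha_2\|U\|^2,$$
$$\mathbb E_S\mathbb E_I\|u_{S\cap I}\|^2=(\alpha^2-\alpha_2^2)\sum_i\|u_i\|^2+\alpha_2^2\|U\|^2\le2\alpha\,\mathbb E_I\|u_I\|^2 .$$
With (10), this gives $\mathcal E[\|u_{S\cap I}\|\|u_I\|]\le2\sqrt{2\alpha}\,G$.

Put $w=W/G$. Adding the three contributions, we obtain
$$\Gamma\le\sqrt\alpha\,G\,\big(16\sqrt{w+2}+20\big).$$

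**Step 4: conclusion.** By (12), $w^2\le\alpha^{-1/2}(32\sqrt{w+2}+40)$. If $w\ge16$, the right side is at most $44\,\alpha^{-1/2}\sqrt w$, so that $w\le44^{2/3}\alpha^{-1/3}$. In all cases, $w\le16\,\alpha^{-1/3}$.

Since $\mathbb E_I\langle U,u_I\rangle\ge0$, we have $\mathcal E\langle U,u_I\rangle_-\le W/2$. Hence (9) and (10) give $\mathbb ED_K\le G+W/2\le9\,\alpha^{-1/3}G$. □

#### 5.3.2 Proof of (ii)

Let $d_i=\Lambda_i(\theta+U)-\Lambda_i(\theta)-\langle\nabla\Lambda_i(\theta),U\rangle\ge0$. The convexity of $\ell$ gives $\sum_id_i\le\frac12\|U\|^2$.

The $i$-th stored divergence, evaluated at $\theta+U$, equals $h_i+\langle u_i,U\rangle+d_i$ and is nonnegative. Hence $\langle u_i,U\rangle_-\le h_i+d_i$, and
$$\mathbb E_I\langle U,u_I\rangle_-\le\alpha h+\tfrac\alpha2\|U\|^2 .$$
By (9), (10) and (11),
$$\mathbb ED_K\le\mathcal E\big[\tfrac12\|u_I\|^2+\alpha h\big]+\tfrac\alpha2\,\mathcal E\|U\|^2\le2G .\qquad\square$$

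### 5.4 Proof of Theorem 3

We begin with a reduction to hard assignments. It is the familiar small-variance limit of EM.

Give each observation a finite *menu* of pairs $(s,c)\in\mathbb R^d\times\mathbb R$. The *score* of a pair at $\theta$ is $\langle s,\theta\rangle-c$. In the *hard algorithm*, every observation initially holds its best pair at $\theta^0$. At iteration $k$, the members of $I_k$ switch to their best pairs at $\theta^{k-1}$, and $\theta^k$ is the sum of the vectors held. The objective is

$$\ell_\infty(\theta)=\tfrac12\|\theta\|^2-\sum_i\max_{(s,c)\text{ in menu }i}\big(\langle s,\theta\rangle-c\big).$$

For $T>0$, let the $i$-th menu be the latent space $\mathsf Z_i$, and put $\tilde S_i=Ts$, $H_i=-T^2c$ and $C_i=\mathrm{Id}/N$. This model is regular and satisfies A 2. Denote its objective by $\ell_T$, and its MBEM iterates started from $T\theta^0$ by $\theta_T^k$.

**Lemma 1.** *Suppose that each menu has a unique best pair at $\theta^0$ and at every sum of one vector from each menu. Then $T^{-2}\ell_T(\theta_T^k)\to\ell_\infty(\theta^k)$ as $T\to\infty$, uniformly in $k$ and in the sequence of batches.*

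*Proof.* There are finitely many such points. On small balls around them, the best pairs are constant and win by a fixed margin. For $\theta$ in these balls, the posterior mean of $s$ at the parameter $T\theta$ therefore converges uniformly to the best vector.

By induction on $k$, for large $T$ every $\theta_T^k/T$ lies in the ball around $\theta^k$, at a distance that is $o(1)$ uniformly. Finally, $T^{-2}\ell_T(T\theta)-\ell_\infty(\theta)=O(T^{-2})$ uniformly in $\theta$. □

#### 5.4.1 Construction

Most observations will be *drivers*, which make one coordinate perform a random walk. A few will be *controllers*. They keep the walk in a short interval, and while they wait to be drawn they give the objective a steep slope along that coordinate. Put

$$J=\Big\lceil\frac{N^{1/3}}{(\log N)^{2/3}}\Big\rceil,\qquad q=\Big\lceil\frac{4N\log N}J\Big\rceil,\qquad b=\big\lceil1+\sqrt{8q\log N}\,\big\rceil .$$

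Then $b\asymp N^{1/3}(\log N)^{4/3}$ and $J^2b\asymp N$. Also put

$$B=7b,\qquad\sigma=\sqrt{B/N},\qquad M=4B\sqrt J,\qquad\gamma=\frac{3B}{2\sqrt J},$$

so that $\gamma M=6B^2$ and $\gamma J\le M$. Let $\nu>0$ be sufficiently small in terms of $N$.

There are $J$ controllers and $N-J$ drivers. The drivers carry signs $\epsilon_i=\pm1$ with $|\sum_i\epsilon_i|\le1$.

A *word* is a sequence of at most $J$ letters $(i,\rho)$, where $i$ is a controller and $\rho\in\mathbb Z\cap[-B,B]$. For a nonempty word $w$, let $w^-$ be $w$ without its last letter. Define $\kappa(\emptyset)=0$. If $w$ ends in $(i,\rho)$, define
$$\kappa(w)=3b(-1)^{|w|}-\rho-\kappa(w^-),\quad\text{truncated to }[-B,B].$$

The parameter space has an orthonormal basis consisting of $e_*$, $e_0$ and one vector $e_w$ for each nonempty word. Every menu contains the *idle* pair $(0,0)$. Driver $i$ has one more pair, $(\sigma e_*+\epsilon_ie_0,\,-B)$. Controller $i$ has one more pair for each word $w$ ending in a letter $(i,\rho)$:

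$$s_w=\sigma e_*+\big(\kappa(w^-)+\nu\rho\big)e_0+Me_w+\gamma\sum_{\emptyset\ne v\preceq w^-}e_v,\qquad c_w=-B+\frac{\nu\rho^2}2+3B^2|w^-| .$$

Here $\preceq$ is the prefix order. Take $\theta^0=-2\sqrt{BN}\,e_*$. At this point every non-idle pair has score at most $-B$. All observations therefore start idle, $\theta^1=0$, and $\ell_\infty(\theta^0)=2BN$.

#### 5.4.2 The hard trajectory

The order in which the observations first appear in $I_2,I_3,\dots$ is a uniform permutation. The controllers cut it into *phases* $0,\dots,J$, where phase $j$ follows the $j$-th controller. Let $\mathcal G$ be the event that, within each phase, all partial sums of the drivers' signs lie in $[-b,b]$.

The probability that some $q$ consecutive positions contain no controller is at most $N(1-J/N)^q\le N^{-3}$. By (Hoeffding, 1963), a sum of at most $q$ draws without replacement from a population in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2q)}$. Give the controllers the sign $0$, take $t=\sqrt{8q\log N}$, and sum over at most $N^2$ intervals. This gives $\mathbb P(\mathcal G^c)\le3N^{-2}$.

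**Claim.** *On $\mathcal G$, each observation leaves its idle pair at its first appearance and never changes again. The $j$-th controller selects a word $w_j$ with $w_j^-=w_{j-1}$, where $w_0=\emptyset$. Its last letter records the integer $X$ nearest to $x=\langle\theta,e_0\rangle$. At all times $k\geq 1$ we have $|X|\le5b$, and all best pairs are unique.*

We argue by induction over the iterations. Suppose that the selections so far are as described and that we are in phase $j$.

*The position.* The coordinate $x$ differs from the integer $X$ by at most $\nu JB<1/2$. Let $X_l$ be the value of $X$ just after the $l$-th controller acts, and let $\zeta_l$ be the sum of the signs in phase $l$. Then $X_1=\zeta_0$. For $l\ge1$,
$$\kappa(w_l)=3b(-1)^l-X_l,\qquad X_{l+1}=3b(-1)^l+\zeta_l .$$
Thus $|X_l|\le4b$, the truncation is inactive, and $|X|\le5b$. Moreover,

$$|\kappa(w_l)|=|6b(-1)^l-\zeta_{l-1}|\ge5b\qquad(l\ge2). \tag{17}$$

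*The other coordinates.* We have $\theta_*\ge0$ and $\theta_{w_l}=M+\gamma(j-l)\in[M,2M]$ for $1\le l\le j$. All other word coordinates vanish.

*Drivers.* The non-idle pair has score at least $B-|x|>0$, so it is the unique best pair.

*Controllers.* The score of a word $w$ ending in $(i,\rho)$ is

$$B+\sigma\theta_*+\kappa(w^-)x+\nu\Big(\rho x-\frac{\rho^2}2\Big)+M\theta_w+\Sigma(w^-),\qquad\Sigma(v)\triangleq\sum_{\emptyset\ne v'\preceq v}(\gamma\theta_{v'}-3B^2).$$

Here $|\kappa(w^-)x|\le B^2$, and the term in $\nu$ is at most $1/2$ in absolute value. A term of $\Sigma$ lies in $[3B^2,9B^2]$ if $v'$ is one of $w_1,\dots,w_j$, and equals $-3B^2$ otherwise. Hence $\Sigma\le9JB^2$, and $\Sigma(v)\le\Sigma(w_j)-3B^2$ for $v\ne w_j$.

For an idle controller, $\theta_w=0$ for every word in its menu. Its best word therefore has $w^-=w_j$, and then $\rho=X$. The score of this word is positive, because $\kappa(\emptyset)=0$ and $\Sigma(w_j)\ge3B^2$ for $j\ge1$.

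For the controller holding $w_l$, this word has $\Sigma(w_l^-)\ge0$ and receives the term $M\theta_{w_l}\ge16JB^2$. No other word in its menu receives such a term. Since $16JB^2>9JB^2+2B^2+1$, the word $w_l$ remains strictly best. This proves the claim.

#### 5.4.3 Loss and gain

On $\mathcal G$, consider the first appearance of a driver $i$ in a phase $j$ with $2\le j\le J/2$. The parameter moves by $\delta=\sigma e_*+\epsilon_ie_0$. The best pairs stay the same, except for the letter $\rho$ preferred by the idle controllers. So, with an error of at most $1$ for small $\nu$, the objective changes by
$$\tfrac12\|\delta\|^2-\langle U,\delta\rangle,$$
where $U$ is the sum of the best vectors of the observations that were idle before the step.

We have $0\le\sigma\langle U,e_*\rangle\le B$. The signs of the idle drivers sum to at most $1+(j+1)b$ in absolute value. By (17),
$$|\langle U,e_0\rangle|\ge5b(J-j)-(j+1)b-2\ge2Jb-b-2 .$$
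For large $N$, the objective therefore changes by more than $Jb+1$ in absolute value.

The phase of a given driver is uniform on $\{0,\dots,J\}$. Hence, for large $N$ and then large $K$, the expected number of such steps that occur on $\mathcal G$ by time $K$ is at least $N/4$.

We now bound the gain. On $\mathcal G$, once all observations have appeared, each one holds its best pair. Summing the costs $c$ of these pairs gives
$$\ell_\infty(\theta)=\sum c-\tfrac12\|\theta\|^2\ge-NB-\tfrac12\big(NB+B^2+4JM^2\big)=-O(Nb).$$
For an arbitrary $\theta$,
$$\ell_\infty(\theta)\ge-NB-\tfrac12\Big(\sum_i\max_{\text{menu }i}\|s\|\Big)^2=-O(N^2).$$
For large $K$, the probability that $\mathcal G$ fails or that some observation has not appeared is at most $4N^{-2}$. The expected net gain of the hard algorithm is thus $O(Nb)$.

Perturb the costs $c$ by arbitrarily small amounts so that the hypothesis of Lemma 1 holds. The selections on $\mathcal G$ are strict, so they are unchanged. For large $T$ and all large $K$, Lemma 1 and (2) give
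$$G_K+2\,\mathbb ED_K\ge T^2NJb/4,\qquad G_K\le C\,T^2Nb,$$
with an absolute constant $C$. For large $N$ it follows that $\mathbb ED_K\ge cJ\,G_K$ and $\mathbb ED_K>0$. Proposition 1 then gives $G_K>0$. □

### 5.5 Proof of Theorem 4

The second component will have a tiny but rapidly growing weight, so that its mean follows the latest batch. Two outliers make the likelihood very sensitive to this mean, while their stored E-steps have almost no influence on it.

**The data.** Put $n=\lfloor N/(2p)\rfloor$. Choose $b$ with $Ne^{-0.7b^2}\le1/200$, and put
$$\pi^0=\tfrac1{100}(2e^{7b^2})^{-K},\qquad\pi_{\min}=\pi^0/2 .$$
Place $n$ observations at $b$, place $N-n-2$ at $0$, and place two outliers at $R$ and $-R-(2N+n)b$. The sample mean is $-2b$. We let $R\to\infty$ with $N$, $p$, $b$ and $\pi^0$ fixed. The initial point is $(\pi^0,-\varepsilon/2,\varepsilon/2)$, where $\varepsilon=Nb/R^2$.

Uniformly on $\Theta$, an observation $y$ contributes $y^2/2-\max(y\mu_1,y\mu_2)+O(1)$ to $\ell$. Therefore, with $C_R$ independent of $\theta$,

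$$\ell(\theta)=C_R-R\,|\mu_2-\mu_1|+O(1),\qquad\Delta=6bR+O(1). \tag{18}$$

**The trajectory.** Let $t_i^k$ be the stored posterior probability that observation $i$ belongs to the second component. The M-step is

$$\pi^k=\frac1N\sum_it_i^k,\qquad\mu_2^k=\frac{\sum_it_i^ky_i}{\sum_it_i^k},\qquad\mu_1^k=\frac{-2b-\pi^k\mu_2^k}{1-\pi^k},$$

whenever this point lies in $\Theta$. Put $\chi_1=0$. For $k\ge2$, let $\chi_k=1$ if $I_k$ contains an observation equal to $b$, and $\chi_k=0$ otherwise.

We claim that for large $R$ and $1\le k\le K$, if $I_2,\dots,I_k$ contain no outlier, then

$$\pi^1\le\pi^k\le2\pi^0(2e^{7b^2})^{k-1},\qquad|\mu_2^k-b\chi_k|\le\frac b{10},\qquad|\mu_1^k+2b|\le\frac b{10}. \tag{19}$$

The first bound implies $\pi^k\le e^{-7b^2}/100$, so the third follows from the first two.

For $k=1$ we have $t_i^1=\pi^0\{1+(1-\pi^0)\varepsilon y_i+O(\varepsilon^2y_i^2)\}$. Also $\varepsilon\sum_iy_i^2\to2Nb$ and $\varepsilon^2\sum_i|y_i|^3\to0$. Hence $\pi^1\to\pi^0$ and $\mu_2^1\to-2\pi^0b$, which proves (19) for $k=1$.

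Assume (19) at time $k<K$, and suppose that $I_{k+1}$ contains no outlier. The ratio of the two component densities is
$$L(y)=\exp\Big\{(\mu_2^k-\mu_1^k)\Big(y-\frac{\mu_1^k+\mu_2^k}2\Big)\Big\}.$$
It satisfies $L(0)\ge e^{0.7b^2}$, $L(b)\ge e^{1.8b^2}L(0)$ and $L(b)\le e^{7b^2}$. A refreshed observation $y\in\{0,b\}$ therefore receives a weight in $[\pi^kL(y)/2,\ \pi^kL(y)]$.

The batch contains an observation equal to $y^*=b\chi_{k+1}$. Let $t^*$ be its new weight. Then:

- the observations outside the batch have total weight at most $N\pi^k\le t^*/100$;
- the members of the batch that differ from $y^*$ have total weight at most $2Ne^{-1.8b^2}t^*\le t^*/100$;
- the outliers still carry the weights $t_i^1$, and the formula for $\mu_2^1$ gives
$$\Big|\sum_{\text{outliers}}t_i^1(y_i-y^*)\Big|\le2.1\,bN\pi^1\le2.1\,b\,t^*/100 .$$

It follows that $|\mu_2^{k+1}-y^*|\le0.041\,b$. Also $\pi^k\le t^*/N\le\pi^{k+1}\le2e^{7b^2}\pi^k$. This completes the induction.

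**The loss.** For $3\le k\le K$, consider the event that $I_2,\dots,I_k$ contain no outlier, $\chi_{k-1}=1$ and $\chi_k=0$. On this event, $\mu_2-\mu_1$ falls from at least $2.8b$ to at most $2.2b$. By (18), $\ell$ increases by at least $\Delta/11$ when $R$ is large.

Since $\alpha\le1/20$, we have $0.45\le n\alpha\le1/2$. Hence
$$1-e^{-0.45}\le\mathbb P(\chi_k=1)\le1/2 .$$
A batch contains an outlier with probability at most $2\alpha\le0.1$. By independence, the event has probability at least
$$(1-2\alpha)^{1/\alpha}\,(0.9-e^{-0.45})\,(0.5-0.1)\ge\tfrac19\cdot\tfrac14\cdot\tfrac25=\tfrac1{90}.$$
There are $K-2\ge0.85\,N/p$ values of $k$, so
$$\mathbb ED_K\ge\frac{0.85}{990}\,\frac Np\,\Delta\ge\frac N{1200\,p}\,\Delta .\qquad\square$$

## 6 Conclusion

With exact E-steps and independent uniform batches, the ascent property of EM survives in MBEM as the inequality $\lambda_k\le m_k$ for the expected objective. Under the assumptions of (Karimi et al., 2018), no further constraint holds over a finite horizon, apart from boundary cases. The worst ratio of total loss to net gain is $N/p-1$, and its order is reached by a Gaussian mixture with bounded means and two outliers. Under A 2 the ratio is $O((N/p)^{1/3})$, and it is at most $2$ when $\ell$ is also convex.

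Our cube-root lower bound is proved only for $p=1$. It loses a factor $(\log N)^{2/3}$ and uses a dimension that grows rapidly with $N$. We do not know the correct order under A 2 in fixed dimension.
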